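\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[shortlabels,inline]{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ind}{Ind}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{problem}[equation]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title{Fast computation of equivariant layers\\ for arbitrary permutation groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
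\maketitle

\begin{abstract}
A linear layer that commutes with a group of permutations has few parameters, but weight sharing does not by itself make the layer cheap to apply. Fast algorithms are known for group convolutions and for particular actions, such as that of the symmetric group on tensors. We treat all actions of all finite groups. Let $D$ be the total number of inputs, outputs and parameters, and let $\omega$ be the exponent of matrix multiplication. We construct a basis of the space of equivariant layers in which the forward and backward passes take $O(D^{\omega/2+\epsilon})$ arithmetic operations, provided that any composition factors of Lie type are defined over fields of size $D^{o(1)}$. This covers every action of every solvable group, of every symmetric group, and of all their direct and wreath products. No choice of basis or algorithm improves the exponent $\omega/2$. With no hypothesis on the group we obtain $O(D^{1.51})$ operations, and the optimal exponent for batches of at least $\sqrt N$ inputs, where $N$ is the size of the largest orbit. The proofs rest on a fast Fourier transform for finite homogeneous spaces whose cost depends on the size of the space and not on the order of the group.
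\end{abstract}

\section{Introduction}

The standard way to build a discrete symmetry into a neural network is to share weights. If a finite group $G$ permutes the input coordinates $X$ and the output coordinates $Y$, then a linear layer $\RR^X\to\RR^Y$ is equivariant exactly when its matrix is constant on the $G$-orbits of $Y\times X$ \cite{RSP}. Convolutional layers arise in this way, as do the layers used for sets, graphs, hypergraphs and hierarchical data.

Sharing weights saves parameters, but saving arithmetic takes an algorithm. For translations that algorithm is the fast Fourier transform. For the symmetric group $\Sigma_n$ acting on tensor powers of $\RR^n$, Godfrey, Rawson, Brown and Kvinge \cite{GRBK} showed that a change of basis helps: the elements of the diagram basis of the partition algebra factor as Kronecker products, so each is cheap to apply. They left the operation count for future work. Their result suggests a general question. Does the space of equivariant layers \emph{always} have a basis in which a whole layer is cheap to evaluate, and how cheap can it be?

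Fourier transforms on $G$ itself do not settle this, since they cost at least $|G|$ operations. A group acting transitively on $N$ points can have order $N!$, and even a $2$-group can have order $2^{N-1}$. Moreover an irreducible constituent of $\RR^X$ can have dimension close to $N$, so that a single dense change of basis inside it costs as much as the dense layer.

Our main result, Theorem~\ref{thm:main}, says that for a very wide class of groups \emph{an equivariant layer has no larger exponent than a product of square matrices with the same amount of data}. If $D$ counts the inputs, outputs and parameters, the cost is $O(D^{\omega/2+\epsilon})$, whereas dense evaluation can take order $D^2$ operations. The recent bound $\omega\le 9/4$ \cite{OpenAI,Pass} makes this $O(D^{9/8+\epsilon})$. The action is arbitrary, and the implied constant is uniform over the class.

We fall short of the optimal exponent in one situation: when the batch is small and $G$ has a composition factor of Lie type over a field of size $D^{\Omega(1)}$. There we prove the bound $O(D^{1.51})$, which holds for every finite group.

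In summary, we give
\begin{enumerate*}[(i)]
\item a subgroup chain in every finite group along which the orbits of all actions of a given size break up slowly,
\item a fast Fourier transform for every finite homogeneous space, which performs its dense changes of basis only on multiplicity spaces, and
\item the resulting bounds for equivariant layers, with a lower bound matching the exponent $\omega/2$.
\end{enumerate*}

\section{Related Work}

The orbit basis for $\Sigma_n$ acting on tensors is described in \cite{Maron}. The algorithms of \cite{PK,GRBK,PCK} accelerate multiplication by the individual diagram matrices, of which a layer is a linear combination. Finzi, Welling and Wilson \cite{FWW} compute a basis of equivariant layers for a general matrix group, which is a different task from applying a layer quickly. The description of equivariant layers by Fourier blocks is Schur's lemma; see \cite{KT} for its use in deep learning. Our concern is the cost of reaching those blocks.

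When $G$ acts on itself, equivariant layers are group convolutions. Subgroup chains and adapted representations are the classical tools for this case \cite{Beth,Clausen,DR}. Beth's method for normal subgroups of prime index, combined with fast matrix multiplication, gives exponent $\omega/2$ for solvable groups. Umans \cite{Umans} proved the bound $O(|G|^{\omega/2+\epsilon})$ for all finite groups, and quasi-linear transforms for solvable groups and $SL_2(\FF_q)$ appear in \cite{QL}. These bounds are in terms of $|G|$. For the regular action of a group of Lie type over a large field, Umans's bound is better than ours.

For homogeneous spaces, recursion over the orbits of a subgroup goes back to Maslen and Rockmore \cite{MR}. Efficient transforms are known for particular families, including $\Sigma_n/\Sigma_{n-k}$ \cite{Maslen,CH}. P\"uschel \cite{Puschel} gives recursive factorizations for monomial representations of solvable groups, and Yu \cite{Yu} studies Fourier transforms over Schurian schemes. We use the orbit recursion of \cite{MR}, and Lemma~\ref{lem:cyclic} is a version of Beth's step in which the twiddle factors act on multiplicity spaces. The new ingredients are a cost bound in terms of the number of orbits of a subgroup, in place of its index, and the chains of Theorem~\ref{thm:chain}. To our knowledge, exponent $\omega/2$ in the size of the space was not known for arbitrary actions of either solvable or symmetric groups.

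\section{Background}

Let a finite group $G$ act on nonempty finite sets $X$ and $Y$. Write $\Hom(\RR^X,\RR^Y)^G$ for the space of equivariant linear maps and $p$ for its dimension. The indicator matrices of the orbits on $Y\times X$ form its \emph{orbit basis}. The actions need not be transitive, so feature channels and tensor powers are included. We evaluate a layer on a batch of $b\ge1$ inputs, and put
\begin{equation}
 D=b\,(|X|+|Y|)+p,\qquad N=\text{the largest size of a $G$-orbit in $X$ or $Y$}.
\end{equation}

\begin{problem}\label{prob}
Choose a basis $B_1,\dots,B_p$ of $\Hom(\RR^X,\RR^Y)^G$ that makes the evaluation map
\[
 (w,x_1,\dots,x_b)\longmapsto (A_wx_1,\dots,A_wx_b),\qquad A_w=\textstyle\sum_k w_kB_k,
\]
as cheap to compute as possible.
\end{problem}

\begin{remark}
Cost means the number of additions, subtractions and multiplications in an arithmetic circuit. The weights $w$ and the vectors $x_i$ are all inputs of the circuit. As usual for fast Fourier transforms, its wiring and constants may depend on $G,X,Y,b$, and their preparation is not counted. In particular, permuting coordinates is free. We use complex arithmetic internally, at the price of a constant factor. Logarithms are to base $2$.
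\end{remark}

For a finite group $H$, fix one unitary matrix representation $\tau$, of degree $d_\tau$, in each irreducible class. A \emph{standard $H$-module} is a coordinate space $\bigoplus_\tau\CC^{m_\tau\times d_\tau}$ on which $h$ acts by $(E_\tau)\mapsto(E_\tau\,\tau(h)^T)$. Thus each row of $E_\tau$ is a copy of $\tau$. A \emph{Fourier transform} of an $H$-set $Z$ is a unitary equivariant isomorphism from $\CC^Z$ onto a standard module. After regrouping coordinates, a direct sum of Fourier transforms is a Fourier transform of the disjoint union.

We need two standard facts. All proofs are in the appendices.

\begin{lemma}[cf.\ \cite{Serre}]\label{lem:schur}
The equivariant maps between two standard modules are the maps $(E_\tau)\mapsto(W_\tau E_\tau)$, with arbitrary matrices $W_\tau$ of the appropriate sizes. Every $H$-set $Z$ has a Fourier transform. If $H$ has at most $r$ orbits on $Z$, then its multiplicities satisfy
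\[
 \textstyle\sum_\tau m_\tau d_\tau=|Z|\qquad\text{and}\qquad m_\tau\le r\,d_\tau .
\]
\end{lemma}

Let $M(u,v,w)$ be the cost of multiplying a $u\times v$ by a $v\times w$ complex matrix. In view of Lemma~\ref{lem:schur}, the following quantity bounds the cost per entry of an equivariant change of coordinates:
\begin{equation}
 \kappa(r,N,b)=\max\Bigl\{\frac{M(m,m,bd)}{bmd}\;:\;m,d\ge1,\ m\le rd,\ md\le N\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:mm}
For every $\delta>0$:
\begin{enumerate}[(a),nosep]
\item $M(u,v,w)=O_\delta\bigl((uv+vw+uw)\min\{u,v,w\}^{\omega-2+\delta}\bigr)$;
\item $\kappa(r,N,b)=O_\delta\bigl((1+r/b)\,(bN)^{(\omega-2+\delta)/2}\bigr)$;
\item $\kappa(r,N,b)=O\bigl(\max\{r,\sqrt N\}\,N^{0.0095}\bigr)$.
\end{enumerate}
\end{lemma}

\section{Subgroup chains that split orbits slowly}

Consider a chain $G=H_0\ge H_1\ge\dots\ge H_t=1$. Call step $i$ \emph{cyclic} if $H_{i+1}$ is normal of prime index in $H_i$.

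\begin{definition}
The \emph{breadth} of the chain on a $G$-set $X$ is the least $r\ge1$ such that, at every non-cyclic step $i$, each $H_i$-orbit in $X$ is a union of at most $r$ orbits of $H_{i+1}$. Its \emph{depth} on $X$ is the maximum over $x\in X$ of the number of indices $i$ with $H_ix\ne H_{i+1}x$.
\end{definition}

A chain can be very long, and its steps can have enormous index, while both parameters stay small. One reason is the following inequality.

\begin{lemma}\label{lem:count}
Let a finite group $\Gamma$ act on a finite set $\Omega$, with $\beta_j$ orbits on $\Omega^j$. Then every subgroup $K\le\Gamma$ has at most $([\Gamma:K]\,\beta_j)^{1/j}$ orbits on $\Omega$.
\end{lemma}

Here $\beta_j$ is the dimension of the space of invariant tensors in $(\RR^\Omega)^{\otimes j}$. For $\Sigma_n$ with $n\ge j$ it is the Bell number that counts the diagram basis, and it does not depend on $n$. By Witt's theorem, the classical groups have a similar bound that does not depend on their dimension.

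Let $q(G)$ be the largest $q$ such that some non-alternating composition factor of $G$ is a simple group of Lie type over $\FF_q$. Put $q(G)=1$ if there is no such factor.

\begin{theorem}\label{thm:chain}
For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. For every finite group $G$ and every $N\ge1$ there is a single chain in $G$ which, on every $G$-set with orbits of size at most $N$, has
\[
 \text{breadth}\le C_\delta N^\delta\min\{q(G)^{248/\delta},\sqrt N\}
 \qquad\text{and}\qquad
 \text{depth}\le C_\delta N^\delta\log(2N).
\]
\end{theorem}

The proof, in Appendix~\ref{app:chains}, uses the classification of finite simple groups. The classification is not needed when all composition factors are cyclic or alternating. It matters that one chain serves all actions at once, because the transforms of $X$ and $Y$ must end in the same matrix representations.

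\section{A fast basis for permutation equivariant linear layers}

Given a chain, choose the matrix representations of $H_t,H_{t-1},\dots,H_0$ in that order. At each stage use a unitary change of basis to make their restrictions to the previous subgroup block diagonal, with previously chosen representations as blocks. With these \emph{adapted} representations, a standard $H_i$-module is also a standard $H_j$-module for every $j\ge i$, after regrouping coordinates.

\begin{theorem}\label{thm:fft}
Suppose that the orbits of $G$ on $X$ have size at most $N$, and that a chain has breadth at most $r$ and depth at most $s$ on $X$. For any adapted representations, $X$ has a Fourier transform $F_X$ such that each of $F_X$ and $F_X^{-1}$ can be applied to $b$ vectors at cost
\[
 O\bigl(s\,b\,|X|\,(\kappa(r,N,b)+\log(2N))\bigr).
\]
\end{theorem}

Appendix~\ref{app:algorithm} gives the algorithm. A layer can now be evaluated by applying $F_X$, multiplying each block by a matrix of weights, and applying $F_Y^{-1}$.

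\begin{theorem}\label{thm:main}
Let any finite group $G$ act on any nonempty finite sets $X$ and $Y$.
\begin{enumerate}[(a),nosep]
\item For every $\epsilon\in(0,1]$ there is a basis in which the evaluation map of Problem~\ref{prob} has cost
\[
 O_\epsilon\Bigl(D^{\omega/2+\epsilon}\Bigl(1+\frac{\min\{q(G)^{744/\epsilon},\sqrt N\}}{b}\Bigr)\Bigr).
\]
\item There is a basis in which it has cost $O(D^{1.51})$.
\end{enumerate}
The implied constants do not depend on $G,X,Y$ or $b$. The same bounds hold for the backward pass, that is, for the gradient of $\sum_i\langle y_i,A_wx_i\rangle$ with respect to $w$ and the $x_i$.
\end{theorem}

\begin{corollary}\label{cor:main}
For every $\epsilon>0$, the cost is $O(D^{\omega/2+\epsilon})$ in each of the following cases:
\begin{enumerate}[(i),nosep]
\item all actions of groups whose composition factors are cyclic or alternating;
\item more generally, any family of actions with $q(G)=D^{o(1)}$;
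\item all actions of all finite groups, if $b\ge\sqrt N$.
\end{enumerate}
\end{corollary}

The exponent is exact, already for case (i) and a single input.

\begin{proposition}\label{prop:lower}
Let $b=1$. There are actions with arbitrarily large $D$ for which the evaluation map has cost $\Omega(D^{\omega/2})$ in every basis. They can be taken to be actions of symmetric groups, or transitive actions of solvable groups.
\end{proposition}

On a homogeneous space there is no need to change the usual parameterization.

\begin{proposition}\label{prop:orbit}
If $G$ is transitive on $X$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for the orbit basis.
\end{proposition}

For example, the weighted adjacency matrix of any vertex-transitive weighted graph on $N$ vertices can be applied to a vector in $O(N^{1.51})$ operations.

\section{Conclusion and open questions}

Corollary~\ref{cor:main} and Proposition~\ref{prop:lower} show that the worst-case exponent of equivariant layers is exactly $\omega/2$, over all actions of all groups without Lie-type factors over large fields. The main question left open is whether this restriction can be dropped for a single input. Appendix~\ref{app:examples} shows that a better choice of chain cannot achieve this. Umans \cite{Umans} handles the regular action by using subgroups on both the left and the right, but a general homogeneous space has no comparable right action. It would also be useful to bound the time needed to prepare the circuits from generators of $G$, and to learn whether the Fourier blocks are good coordinates for training.

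\appendix

\section{Orbits of subgroups of simple groups}\label{app:chains}

This appendix proves Theorem~\ref{thm:chain}. We often use the following symmetry. If $P'\le P$ and $K$ is the stabilizer in $P$ of a point $x$, then
\begin{equation}\label{eq:double}
 \#\{P'\text{-orbits on }Px\}=|P'\backslash P/K|=\#\{K\text{-orbits on }P/P'\}\le[P:P'].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose $K$ has $\rho$ orbits on $\Omega$. The $\rho^j$ products of these orbits are disjoint, nonempty, $K$-invariant subsets of $\Omega^j$. So $K$ has at least $\rho^j$ orbits on $\Omega^j$. Each $\Gamma$-orbit is a union of at most $[\Gamma:K]$ orbits of $K$, which gives $\rho^j\le[\Gamma:K]\beta_j$.
\end{proof}

\begin{lemma}\label{lem:simple}
Let $S$ be a finite simple group, $N\ge1$ and $\delta\in(0,1]$. There is a chain $S=P_0\ge\dots\ge P_h$, with $P_h$ solvable and $h=O_\delta(N^\delta)$, that has the following property. In every $S$-set with orbits of size at most $N$, and for every $i<h$, each $P_i$-orbit is a union of
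\[
 O_\delta\bigl(N^\delta\min\{q(S)^{248/\delta},\sqrt N\}\bigr)
\]
orbits of $P_{i+1}$.
\end{lemma}

\begin{proof}
If $S$ is cyclic, take $h=0$. If $S$ has no proper subgroup of index at most $N$, it acts trivially on all the sets in question, and the chain $S\ge1$ works. The same chain handles any finite list of groups that depends only on $\delta$, including the sporadic groups and the Tits group. We may therefore assume that $S$ embeds in $\Sigma_N$, has large order, and is alternating, classical, or of exceptional Lie type.

\medskip\noindent\emph{Alternating groups.}
Let $S=A_n$, with $n$ large in terms of $\delta$. Since $S$ embeds in $\Sigma_N$, we have $n\le N$. If $n\le N^\delta$, use the chain $A_n\ge A_{n-1}\ge\dots\ge A_3$. Its length and its indices are at most $n$, so \eqref{eq:double} gives the claim.

Otherwise $N<n^{1/\delta}<\binom nk$, where $k=\lceil1/\delta\rceil+1$. For fixed $k$ and large $n$, every subgroup of $A_n$ of index less than $\binom nk$ contains the pointwise stabilizer in $A_n$ of a set of fewer than $k$ points \cite[Theorem 5.2A]{DM}. Hence every $S$-orbit of size at most $N$ is an equivariant image of an orbit in $\{1,\dots,n\}^k$.

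Regard $1,\dots,n$ as the leaves of complete rooted binary trees, with one tree for each power of $2$ in the binary expansion of $n$. The product $T$ of their automorphism groups is a $2$-group. The $T$-orbit of a tuple of leaves is determined by the tree containing each entry, together with the height of the lowest common ancestor of each pair in the same tree. Indeed, these data determine the union of the paths from the labeled leaves to the roots, and an isomorphism between two such unions extends to the complete trees. So $T$ has at most $(1+\log n)^{k^2}$ orbits on $k$-tuples. The subgroup $T\cap A_n$ has at most twice as many, which is $O_\delta(N^\delta)$. Take the chain $A_n\ge T\cap A_n$.

\medskip\noindent\emph{Classical groups.}
We use the standard description in \cite[Chapter 2]{KL}. Let $S$ be defined over $\FF_q$, with natural module $V=\FF_Q^n$, where $Q=q^2$ in the unitary case and $Q=q$ otherwise. The space $V$ carries the zero form or a nondegenerate symplectic, hermitian or quadratic form. Let $I$ be its full isometry group and $\Lambda$ the group of scalars in $I$. Then $S=\hat S/(\hat S\cap\Lambda)$, where $\hat S$ is the appropriate group $SL$, $Sp$, $SU$ or $\Omega$, and
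\[
 [I:\hat S\Lambda]\le\max\{n,4\}.
\]
The minimal degree of a faithful permutation action of $S$ is at least $2^{n-2}$ for large $n$ \cite[Table 5.2.A]{KL}. Thus $n=O(\log N)$.

Choose a maximal flag $0=W_0\subset\dots\subset W_h$ of totally singular subspaces, with $\dim W_i=i$. Let $I_i\le I$ be the stabilizer of $W_1,\dots,W_i$, and put $\hat P_i=I_i\cap\hat S$. Let $P_i$ be the image of $\hat P_i$ in $S$. We have $h\le n$. The group $I_h$ is solvable: modulo a unipotent normal subgroup, it is the product of a torus and the isometry group of an anisotropic space of dimension at most $2$.

The group $I_i$ induces the full isometry group on $V_i=W_i^\perp/W_i$. Let $\Omega_i$ be the set of singular lines in $V_i$. Then $I_{i+1}$ is the stabilizer in $I_i$ of $W_{i+1}/W_i\in\Omega_i$. By Witt's extension theorem, the $I_i$-orbit of a $j$-tuple of vectors in $V_i$ is determined by its space of linear relations and by the values of the form on it. There are at most $Q^{j^2}$ possibilities for each. Also, the orbit of a pair of singular lines is determined by whether they are equal, distinct and perpendicular, or not perpendicular. The numbers $\beta_j$ of $I_i$-orbits on $\Omega_i^j$ therefore satisfy
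\[
 \beta_j\le Q^{2j^2}\qquad\text{and}\qquad\beta_2\le3 .
\]

Let $x$ have an $S$-orbit of size at most $N$, and let $K$ be its stabilizer in $\hat P_i$. The coset space $\hat P_i/\hat P_{i+1}$ embeds equivariantly in $\Omega_i$, and $\Lambda$ acts trivially on $\Omega_i$. By \eqref{eq:double}, the number $\rho$ of $P_{i+1}$-orbits on $P_ix$ is at most the number of $K\Lambda$-orbits on $\Omega_i$. Since $\hat P_i\Lambda=I_i\cap\hat S\Lambda$, we have
\[
 [I_i:K\Lambda]\le[I:\hat S\Lambda]\,[\hat P_i:K]=O(N\log N).
\]
Apply Lemma~\ref{lem:count}. With $j=\lceil2/\delta\rceil\le3/\delta$ it gives $\rho=O_\delta(N^\delta q^{12/\delta})$. With $j=2$ it gives $\rho=O(\sqrt{N\log N})$. Together these imply the stated bound.

\medskip\noindent\emph{Exceptional groups.}
Let $S$ be of exceptional type over $\FF_q$, twisted or untwisted. Then $|S|\le q^{248}$, and $S$ has a $BN$-pair with a solvable Borel subgroup $B$ and a Weyl group of bounded order \cite{Carter}. Take the chain $S\ge B$. By \eqref{eq:double}, each $S$-orbit splits into at most $q^{248}$ orbits of $B$. By the Bruhat decomposition, $S$ has a bounded number of orbits on $(S/B)^2$. So \eqref{eq:double} and Lemma~\ref{lem:count}, with $j=2$, also give the bound $O(\sqrt N)$.
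\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Take a composition series $G=G_0\rhd\dots\rhd G_u=1$. In each factor $S_a=G_a/G_{a+1}$ take the chain of Lemma~\ref{lem:simple}, and continue it from its solvable last term down to $1$ by cyclic steps. Pull these chains back to $G$ and concatenate them. Cyclic steps pull back to cyclic steps.

Let $X$ have orbits of size at most $N$. The set $X_a$ of $G_{a+1}$-orbits in $X$ is an $S_a$-set, also with orbits of size at most $N$. If $G_{a+1}\le H\le G_a$, then the $H$-orbits on $X$ correspond to the $H/G_{a+1}$-orbits on $X_a$. The bound on the breadth now follows from Lemma~\ref{lem:simple}.

For the depth, fix $x\in X$. A normal subgroup splits an orbit into pieces of equal size. So a cyclic step that shrinks the orbit of $x$ at least halves it, and there are at most $\log N$ such steps. For the same reason, $G_ax\ne G_{a+1}x$ for at most $\log N$ values of $a$. Only the steps belonging to these factors can shrink the orbit of $x$, and each factor has $O_\delta(N^\delta)$ non-cyclic steps.
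\end{proof}

\section{Proofs}

Theorem~\ref{thm:fft} is proved separately in Appendix~\ref{app:algorithm}.

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
The first statement is Schur's lemma. A unitary representation is an orthogonal sum of irreducibles, and equivalent unitary representations are unitarily equivalent, so Fourier transforms exist. Comparing dimensions gives $\sum m_\tau d_\tau=|Z|$. By Frobenius reciprocity, the multiplicity of $\tau$ in $\CC^{H/K}$ is the dimension of the space of $K$-fixed vectors of $\tau$. Each orbit therefore contributes at most $d_\tau$ to $m_\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mm}]
(a) Cut the matrices into square blocks of side $z=\min\{u,v,w\}$, padding with zeros. There are $O(uvw/z^3)$ block products, each of cost $O_\delta(z^{\omega+\delta})$, and $uvw/z\le uv+vw+uw$.

(b) Apply (a) to $M(m,m,bd)$. We have $m^2/(bmd)\le r/b$ and $\min\{m,bd\}\le\sqrt{bmd}\le\sqrt{bN}$.

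(c) Let $\omega(a)$ be the exponent of $M(n,n,\lceil n^a\rceil)$. This function is convex \cite{LR}, with $\omega(0.31)=2$ \cite{LGU} and $\omega(1)<2.373$ \cite{LG}. Hence
\[
 3\,\omega(1/3)\le 6+3\cdot0.373\cdot\frac{1/3-0.31}{0.69}<6.038,
\]
and $M(z^3,z^3,z)=O(z^{6.038})$. Since $M(m,m,bd)\le b\,M(m,m,d)$, we may take $b=1$. We cut the product into blocks of shape $(z^3,z^3,z)$.

If $d^3\le m$, take $z=d$. Then $M(m,m,d)=O(m^2d^{0.038})$ and $d^4\le md\le N$. So $M(m,m,d)/(md)=O(rN^{0.0095})$.

If $d^3>m$, take $z=\lceil m^{1/3}\rceil\le d$. Then $M(m,m,d)=O(dz^{5.038})$ and $z^4=O(md)=O(N)$. So $M(m,m,d)/(md)=O(z^{2.038})=O(N^{0.5095})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1]$. Take the chain of Theorem~\ref{thm:chain}, and one system of representations adapted to it. Let $F_X$ and $F_Y$ be the transforms of Theorem~\ref{thm:fft}. Write $m_\lambda$ and $m'_\lambda$ for the multiplicities in $\CC^X$ and $\CC^Y$ of an irreducible representation $\lambda$ of $G$. By Lemma~\ref{lem:schur}, the complex equivariant layers are parameterized bijectively by tuples $W=(W_\lambda)$ of $m'_\lambda\times m_\lambda$ matrices, through
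\begin{equation}\label{eq:factor}
 \Phi(W)=F_Y^{-1}\circ\bigl((E_\lambda)\mapsto(W_\lambda E_\lambda)\bigr)\circ F_X .
\end{equation}
The orbit basis is a basis over both $\RR$ and $\CC$, so $\sum_\lambda m_\lambda m'_\lambda=p$.

\emph{The basis.} Let $f_1,\dots,f_p$ be the images under $\Phi$ of the matrix units. The group acts by real matrices, so $\operatorname{Re}f_k$ and $\operatorname{Im}f_k$ are equivariant. These $2p$ matrices span $\Hom(\RR^X,\RR^Y)^G$ over $\RR$. Choose $B_1,\dots,B_p$ to be a basis among them. Given weights $w$, let $u_k$ and $v_k$ be the coefficients of $\operatorname{Re}f_k$ and $\operatorname{Im}f_k$ in $A_w$, with value $0$ for a matrix that was not chosen. Then $A_w=\operatorname{Re}\Phi(W)$, where $W$ has entries $u_k-\mathrm{i}v_k$. For real $x$ we thus have $A_wx=\operatorname{Re}(\Phi(W)x)$, and it suffices to evaluate \eqref{eq:factor}.

\emph{The middle factor.} On $b$ inputs it costs $\sum_\lambda M(m'_\lambda,m_\lambda,bd_\lambda)$, summed over those $\lambda$ with $m_\lambda m'_\lambda\ne0$. We have
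\[
 \sum_\lambda\bigl(m_\lambda m'_\lambda+b\,m_\lambda d_\lambda+b\,m'_\lambda d_\lambda\bigr)\le D .
\]
In particular, the smallest dimension of each product is at most $\sqrt D$. By Lemma~\ref{lem:mm}(a), the cost is $O_\delta(D^{(\omega+\delta)/2})$.

\emph{The transforms.} Put $R=\min\{q(G)^{248/\delta},\sqrt N\}$. By Theorems~\ref{thm:chain} and~\ref{thm:fft}, the two transforms cost
\begin{equation}\label{eq:transforms}
 O_\delta\bigl(D\,N^\delta\log(2N)\,(\kappa(r,N,b)+\log(2N))\bigr),\qquad\text{where } r=O_\delta(N^\delta R).
\end{equation}
Since $bN\le D$, Lemma~\ref{lem:mm}(b) bounds \eqref{eq:transforms} by $O_\delta(D^{\omega/2+3\delta}(1+R/b))$. Taking $\delta=\epsilon/3$ proves (a). Lemma~\ref{lem:mm}(c) bounds \eqref{eq:transforms} by $O_\delta(D\,N^{0.5095+3\delta})$. Taking $\delta=10^{-4}$ proves (b).

Finally, $\sum_i\langle y_i,A_wx_i\rangle$ takes $O(D)$ further operations. By the Baur--Strassen theorem \cite{BS}, all first partial derivatives of a polynomial can be computed together at a constant multiple of its cost. This gives the backward pass.
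\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We may assume $\epsilon\le1$. Apply Theorem~\ref{thm:main}(a) with $\epsilon/2$. Its last factor is at most $2$ in cases (i) and (iii), and is $D^{o(1)}$ in case (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The tensor of $n\times n$ matrix multiplication has rank at least $n^\omega$, the exponent $\omega$ is the same over $\RR$ and $\CC$, and the rank of a bilinear map is at most twice the number of non-scalar multiplications in any circuit computing it \cite[Chapters 14--15]{BCS}. Rank does not increase under linear maps on the inputs or the outputs. So it suffices to obtain a matrix product of side $\Omega(\sqrt D)$ from the evaluation map by such linear maps, and the choice of basis is immaterial.

First let $\Sigma_n$, with $n\ge2$, act on $X=Y=\{1,\dots,n\}^2$ through the second coordinate. This is a layer for sets of $n$ elements with $n$ channels, and $p=2n^2$, $D=4n^2$. Regard the input as a matrix $E$ whose columns are permuted. Every map $E\mapsto WE$ is equivariant, so evaluation restricts to $n\times n$ matrix multiplication.

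Next let $G$ be the solvable group of affine maps of $\FF_\ell$, with $\ell$ prime, acting on itself. Evaluation is multiplication in $\RR[G]$, and $D=3\ell(\ell-1)$. The action on $\FF_\ell$ is $2$-transitive, so the real functions on $\FF_\ell$ with sum zero form an absolutely irreducible representation. Hence the algebra $\RR[G]$ maps onto the algebra of real $(\ell-1)\times(\ell-1)$ matrices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
It suffices to compute the blocks $W_\lambda$ of a layer $A=\Phi(W)$ from its coefficients in the orbit basis. Fix $x\in X$, let $e_x$ be its coordinate vector, and write $F_Xe_x=(E_\lambda)$. By transitivity, $e_x$ generates $\CC^X$ as a $G$-module. The group acts on $E_\lambda$ from the right and so preserves its column space. Hence $E_\lambda$ has rank $m_\lambda$, and has a right inverse $E_\lambda^+$ that does not depend on $A$.

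Each entry of the column $Ae_x$ is one of the given coefficients. One application of $F_Y$ to this column gives $(W_\lambda E_\lambda)$. Multiplying by the matrices $E_\lambda^+$ then gives $(W_\lambda)$, at cost $\sum_\lambda M(m'_\lambda,d_\lambda,m_\lambda)$. Both steps obey the estimates in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{An algorithm for the Fourier transform of a $G$-set}\label{app:algorithm}

Fix a chain and adapted representations. An \emph{$H_i$-transform} of a set means a Fourier transform for the action of $H_i$. Two operations move a transform up the chain. All costs below are for $b$ vectors.

\begin{lemma}\label{lem:change}
Let $i\le j$, and let $Z$ be an $H_i$-set of size at most $N$ on which $H_j$ has at most $r$ orbits. Let $F$ be any $H_i$-transform of $Z$, and $F'$ any $H_j$-transform. Then $FF'^{-1}$ and its inverse each cost at most $b|Z|\,\kappa(r,N,b)$.
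\end{lemma}

\begin{proof}
Since the representations are adapted, $F$ is also an $H_j$-transform. So $FF'^{-1}$ is an isomorphism of standard $H_j$-modules. By Lemma~\ref{lem:schur}, it multiplies the block of each $\tau$ on the left by an $m_\tau\times m_\tau$ matrix, where $m_\tau\le rd_\tau$ and $\sum m_\tau d_\tau=|Z|\le N$. Placing the blocks of the $b$ vectors side by side, the cost is
\[
 \sum_\tau M(m_\tau,m_\tau,bd_\tau)\le b|Z|\,\kappa(r,N,b).
\]
The inverse has the same form.
\end{proof}

A cyclic step may produce too many orbits for this lemma to be useful, but it has additional structure.

\begin{lemma}\label{lem:cyclic}
Suppose that step $i$ is cyclic. Let $Z$ be an $H_i$-orbit of size at most $N$ on which $H_{i+1}$ is intransitive, and let $F'$ be a direct sum of $H_{i+1}$-transforms of the $H_{i+1}$-orbits in $Z$. Then $Z$ has an $H_i$-transform $F$ such that $FF'^{-1}$ and its inverse each cost $O\bigl(b|Z|(\kappa(1,N,b)+\log N)\bigr)$.
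\end{lemma}

\begin{proof}
Write $H=H_i$ and $L=H_{i+1}$, and let $\ell$ be the prime $[H:L]$. Choose $g\in H\setminus L$, and let $\chi$ be the character of $H/L$ with $\chi(g)=\zeta=e^{2\pi\mathrm{i}/\ell}$. The group $H/L$ permutes the $L$-orbits in $Z$ transitively. So there are exactly $\ell$ of them, say $Z_a=g^aZ_0$ for $a\in\ZZ/\ell$, and $\ell\le N$.

Call a unitary $H$-module $U$ \emph{graded} if it is given as an orthogonal sum of $L$-submodules $U_a$, for $a\in\ZZ/\ell$, with $gU_a=U_{a+1}$. The module $\CC^Z$ is graded by the spaces $\CC^{Z_a}$. If $U$ and $U'$ are graded, then any unitary $L$-isomorphism $\phi\colon U_0\to U'_0$ extends to a unitary $H$-isomorphism that respects the gradings: on $U_a$ use $g^a\phi g^{-a}$. This is well defined because $g^\ell\in L$, and it is $L$-equivariant because $L$ is normal.

For each irreducible representation $\tau$ of $L$ we construct a graded standard $H$-module $U^\tau$ with $U^\tau_0\cong\tau$. We also give each $U^\tau_a$ an orthonormal basis in which it is a standard $L$-module. By Clifford theory for a normal subgroup of prime index \cite[Chapter 6]{Isaacs}, there are two cases.

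\begin{itemize}
\item \emph{The representation $\Ind_L^H\tau$ is irreducible, and its restriction to $L$ is the sum of $\ell$ inequivalent conjugates of $\tau$.} Let $U^\tau$ be the chosen matrix representation in this class. By adaptedness, its $L$-isotypic components are coordinate blocks, each a standard $L$-module. The element $g$ permutes them cyclically. Use them as the graded pieces, starting with the block of $\tau$. No change of coordinates is needed.

\item \emph{The representation $\tau$ extends to $H$.} Let $\lambda$ be the chosen matrix representation in the class of one extension. By adaptedness, $\lambda|_L=\tau$ as matrices. The chosen representation in the class of $\chi^c\lambda$ also restricts to $\tau$. An intertwiner between it and $\chi^c\lambda$ commutes with $\tau(L)$ and is therefore scalar, so the two are equal. Hence
\[
 U^\tau=\bigoplus_{c\in\ZZ/\ell}\chi^c\lambda=\CC^{d_\tau}\otimes\CC^\ell
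\]
is standard. Put $U^\tau_a=\CC^{d_\tau}\otimes\varphi_a$, where $\varphi_a=\ell^{-1/2}(\zeta^{ac})_{c\in\ZZ/\ell}$. Then $gU^\tau_a=U^\tau_{a+1}$, and $L$ acts by $\tau$ in the basis $e_k\otimes\varphi_a$ of $U^\tau_a$. Passing between these bases and the coordinates of $U^\tau$ takes $d_\tau$ discrete Fourier transforms of length $\ell$. Each costs $O(\ell\log\ell)$ per vector \cite{Bluestein}.
\end{itemize}

Let $U$ be the direct sum of the $U^\tau$ over the irreducible constituents $\tau$ of $\CC^{Z_0}$, counted with multiplicity. Then $U_0\cong\CC^{Z_0}$, so there is a unitary $H$-isomorphism $F\colon\CC^Z\to U$ that respects the gradings. It is an $H$-transform.

In the basis chosen for $U_a$, the restriction of $F$ to $\CC^{Z_a}$ is an $L$-transform of the single orbit $Z_a$. Lemma~\ref{lem:change} converts the corresponding summand of $F'$ into it at cost at most $b|Z_a|\,\kappa(1,N,b)$. Changing from the bases of the $U_a$ to the coordinates of $U$ then costs $O(b|Z|\log\ell)$. Both stages can be inverted at the same cost.
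\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fft}]
The following procedure $\textsc{Transform}(Z,i)$ applies an $H_i$-transform to vectors indexed by an $H_i$-orbit $Z$.
\begin{enumerate}[nosep]
\item If $|Z|=1$, return the input.
\item Let $j\ge i$ be the largest index such that $H_j$ is transitive on $Z$. Since $H_t=1$, we have $j<t$.
\item Run $\textsc{Transform}(Z',j+1)$ on every $H_{j+1}$-orbit $Z'\subset Z$.
\item Convert the result to an $H_j$-transform of $Z$. If step $j$ is cyclic, use Lemma~\ref{lem:cyclic}. Otherwise there are at most $r$ orbits $Z'$, and we use Lemma~\ref{lem:change}.
\item Convert this to an $H_i$-transform by Lemma~\ref{lem:change}, using that $H_j$ has one orbit on $Z$.
\end{enumerate}
Let $F_X$ be the direct sum of $\textsc{Transform}(Z,0)$ over the $G$-orbits $Z\subseteq X$.

Apart from its recursive calls, a call with $|Z|>1$ costs $O\bigl(b|Z|(\kappa(r,N,b)+\log(2N))\bigr)$. For a fixed $x\in X$, the calls with $x\in Z$ and $|Z|>1$ have distinct values of $j$, and each satisfies $H_jx\ne H_{j+1}x$. There are therefore at most $s$ of them. So the sum of $|Z|$ over all such calls is at most $s|X|$, which gives the bound for $F_X$. To apply $F_X^{-1}$, run the inverses of the stages in reverse order.
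\end{proof}

\section{Examples}\label{app:examples}

\subsection{Two chains for the symmetric group}

Let $\Sigma_n$ act on $n=2^h$ points. The usual chain $\Sigma_n\ge\Sigma_{n-1}\ge\cdots$ has breadth at most $2$ but depth $n-1$, so Theorem~\ref{thm:fft} gives nothing useful for it. Now pass in one step to the automorphism group $T$ of a complete binary tree with $n$ leaves, and continue by steps of index $2$. The first step has index $n!/2^{n-1}$, yet it splits no orbit. This chain has breadth $1$ and depth $\log n$. On the index set $\{1,\dots,n\}^m$ of order-$m$ tensors, the same chain has breadth at most $(1+\log n)^{m^2}$ and depth at most $1+m\log n$.

\subsection{Large fields}

Let $G=PSL_2(\FF_q)$, with $q\ge5$ prime, act on itself, so that $N=(q^3-q)/2$. The group is simple and has an element of order $q$. Hence every proper subgroup has index at least $q$, and so has at least $q$ orbits. The first proper step of a chain cannot be cyclic, so every chain has breadth at least $q\ge N^{1/3}$. Some dependence on $q(G)$ in Theorem~\ref{thm:chain} is therefore necessary.

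\end{document}
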